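# A Short Proof of Exponential Stability for a Dynamical System Solving Strongly Pseudo-monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Vuong and Strodiot attached a fixed point-type dynamical system, with a parameter $\lambda$, to equilibrium problems in Hilbert spaces. For a $\gamma$-strongly pseudo-monotone bifunction, convex and lower semicontinuous in its second argument and satisfying a Lipschitz-type condition with constant $L$, they showed that the solution is globally exponentially stable when $0<\lambda<2\gamma/L^2$. We give a self-contained proof that dispenses with the contraction estimate on which theirs rests. It is one chain of inequalities, and it covers $0<\lambda<4\gamma/L^2$. As in the original theorem, the solution is assumed to exist and trajectories lie in the feasible set. A variant of the end of the chain gives a rate at least as good as the original one.

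**Keywords** Equilibrium problem · Dynamical system · Strong pseudo-monotonicity · Global exponential stability · Convergence rate

## 1 Introduction

Minimization problems, variational inequalities and Nash games can all be written as equilibrium problems [1,2]. The solutions of such a problem are the fixed points of a proximal map $\psi_\lambda$, so one may look for them by following the flow $\dot x=-\rho(x-\psi_\lambda(x))$. Flows of this kind have been studied for variational inequalities [3,4] and for monotone inclusions [5]. For $\gamma$-strongly pseudo-monotone equilibrium problems with Lipschitz-type constant $L$, Vuong and Strodiot [6, Theorem 3.2] proved that the solution $x^*$ is globally exponentially stable whenever $0<\lambda<2\gamma/L^2$.

We know two routes to this theorem. The one taken in [6] first shows that $\psi_\lambda$ contracts distances to $x^*$. For this, the Lipschitz-type condition is converted by a weighted Young inequality into the form needed to apply a result of Duc, Muu and Quy [7, Proposition 4.2]; a related estimate is proved in [8, Lemma 3.4]. The contraction is then inserted into a Lyapunov argument through the Cauchy–Schwarz inequality.

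The second route passes through the residual $\|x-\psi_\lambda(x)\|$. It combines two estimates, the error bound [6, Theorem 4.1] and the inequality [6, (23)], and it works for $\lambda<4\gamma/L^2$. As far as we recall, the same pair of estimates underlies the analysis of second-order systems in [9,10]. We therefore claim no priority for the larger range of $\lambda$.

The aim of this note is to show that neither a contraction estimate nor an error bound is needed. The hypotheses bound $\langle x-\psi_\lambda(x),x-x^*\rangle$ from below by a quadratic form in two sides of the triangle with vertices $x$, $\psi_\lambda(x)$, $x^*$. When $\lambda<4\gamma/L^2$ this form is positive definite, so it dominates a multiple of the square of the third side. That is already the required Lyapunov inequality. The form itself occurs in the proof of [6, Theorem 4.2], which is the closest earlier argument. There it is used to bound the residual, and its dependence on the second side is discarded. Our simplification comes from keeping both sides.

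Section 2 fixes the setting, and Sect. 3 contains the whole proof of the stability theorem. The rate of convergence is treated in Sect. 4, and Sect. 5 gives two examples.

## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The bifunction $f:C\times C\to\mathbb R$ vanishes on the diagonal, and $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$. A solution of the equilibrium problem $EP(f,C)$ is a point $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$.

We call $f$ *$\gamma$-strongly pseudo-monotone*, where $\gamma>0$, if

$$
f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2\qquad\forall x,y\in C. \tag{1}
$$

The *Lipschitz-type condition* of Quoc and Muu [11], with constant $L>0$, reads

$$
f(x,z)+f(z,y)\ge f(x,y)-L\|x-z\|\,\|z-y\|\qquad\forall x,y,z\in C. \tag{2}
$$

For $\lambda>0$ and $x\in C$, let

$$
\psi_\lambda(x)=\operatorname*{argmin}_{y\in C}\Big\{\lambda f(x,y)+\tfrac12\|y-x\|^2\Big\}.
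$$

The minimizer exists and is unique because the objective is strongly convex and lower semicontinuous. Apart from this, we need only the textbook optimality condition for a proximal point [12, Proposition 12.26], whose proof we include.

**Lemma 2.1** *If $x,y\in C$ and $z=\psi_\lambda(x)$, then*

$$
\langle x-z,z-y\rangle\ge\lambda\,[f(x,z)-f(x,y)]. \tag{3}
$$

*Proof* For $\theta\in\,]0,1]$, compare the objective at $z+\theta(y-z)\in C$ with its minimum at $z$. By convexity of $f(x,\cdot)$,

$$
0\le\theta\lambda\,[f(x,y)-f(x,z)]+\theta\langle x-z,z-y\rangle+\tfrac{\theta^2}{2}\|y-z\|^2 .
$$

Divide by $\theta$ and let $\theta\downarrow0$. ∎

## 3 The Dynamical System and Its Stability

Given $\rho,\lambda>0$, the system introduced in [6] is

$$
\dot x(t)=-\rho\big(x(t)-\psi_\lambda(x(t))\big). \tag{4}
$$

Since $\psi_\lambda$ is defined on $C$, a *trajectory* is a differentiable curve $x:[0,+\infty[\,\to C$ satisfying (4). An *equilibrium point* is a fixed point of $\psi_\lambda$. Following [6, Definition 2.1], an equilibrium point $x^*$ is *globally exponentially stable* if there are $\mu,\eta>0$ such that every trajectory satisfies

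$$
\|x(t)-x^*\|\le\mu\,e^{-\eta t}\,\|x(0)-x^*\|\qquad\forall t\ge0. \tag{5}
$$

The following result contains [6, Theorem 3.2].

**Theorem 3.1** *Let $f$ satisfy (1) and (2), let $x^*$ be a solution of $EP(f,C)$, and let $\rho>0$ and $0<\lambda<4\gamma/L^2$. Then $x^*$ is the unique equilibrium point of (4), and it is globally exponentially stable, with $\mu=1$ in (5).*

*Proof* The quadratic form

$$
Q(r,s)=r^2-\lambda L\,rs+\lambda\gamma\,s^2
$$

has discriminant $\lambda(\lambda L^2-4\gamma)<0$, so it is positive definite. Hence there is $c>0$ such that $Q(r,s)\ge c(r+s)^2$ for all $r,s\ge0$.

Take $x\in C$ and put $z=\psi_\lambda(x)$, $r=\|x-z\|$ and $s=\|z-x^*\|$. Then

$$
\begin{aligned}
\langle x-z,x-x^*\rangle
&=r^2+\langle x-z,z-x^*\rangle\\
&\ge r^2+\lambda\,[f(x,z)-f(x,x^*)] &&\text{by (3)}\\
&\ge r^2-\lambda L\,rs-\lambda f(z,x^*) &&\text{by (2)}\\
&\ge Q(r,s) &&\text{by (1), since } f(x^*,z)\ge0\\
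&\ge c(r+s)^2\ \ge\ c\|x-x^*\|^2 &&\text{by the triangle inequality.}
\end{aligned}\tag{6}
$$

The left-hand side vanishes if $x=x^*$ or $x=z$, and in either case (6) forces $r=s=0$. Thus $x^*$ is an equilibrium point and there is no other. Along a trajectory, (4) and (6) give

$$
\frac{d}{dt}\|x(t)-x^*\|^2=-2\rho\,\big\langle x(t)-\psi_\lambda(x(t)),\,x(t)-x^*\big\rangle\le-2\rho c\,\|x(t)-x^*\|^2 .
$$

So $e^{2\rho ct}\|x(t)-x^*\|^2$ is nonincreasing, which is (5) with $\mu=1$ and $\eta=\rho c$. ∎

**Remark 3.1** As in [6, Theorem 3.2], the existence of $x^*$ is a hypothesis (see [13] for sufficient conditions), and the existence of trajectories is not part of the assertion. The proof applies equally to locally absolutely continuous curves in $C$ that satisfy (4) almost everywhere. It does not use the subdifferentiability of $f(x,\cdot)$ assumed in [6], or the general correspondence between solutions and fixed points quoted there.

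**Remark 3.2** Minimizing $Q(1-s,s)=1-(2+\lambda L)s+(1+\lambda L+\lambda\gamma)s^2$ shows that one may take

$$
c=\frac{\lambda(4\gamma-\lambda L^2)}{4(1+\lambda L+\lambda\gamma)} .
$$

The route through the residual described in Sect. 1 gives this constant multiplied by $\lambda\gamma/(1+\lambda L+\lambda\gamma)<1$.

## 4 Rate of Convergence

The stability theorem is now proved. Although its statement in [6] specifies no rate, the proof given there yields, for $0<\lambda<2\gamma/L^2$, the exponent

$$
\alpha=\rho\left(1-\frac{1}{\sqrt{1+2\lambda\gamma-\lambda^2L^2}}\right). \tag{7}
$$

To see that nothing has been lost, it suffices to change the last line of (6).

**Proposition 4.1** *Under the assumptions of Theorem 3.1, let $\kappa>0$ satisfy*

$$
(\lambda L+\kappa)^2\le4(\lambda\gamma-\kappa). \tag{8}
$$

*Then (5) holds with $\mu=1$ and $\eta=\rho\kappa/(1+\kappa)$. If $\lambda<2\gamma/L^2$, then (5) holds with $\mu=1$ and $\eta=\alpha$.*

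*Proof* By (8), the form $Q(r,s)-\kappa s(r+s)=r^2-(\lambda L+\kappa)rs+(\lambda\gamma-\kappa)s^2$ is nonnegative. Write $p=\langle x-z,x-x^*\rangle$, with $z,r,s$ as in (6). Since $\|x-x^*\|\le r+s$,

$$
p\ge Q(r,s)\ge\kappa s(r+s)\ge\kappa\langle z-x^*,x-x^*\rangle=\kappa\big(\|x-x^*\|^2-p\big).
$$

Hence $p\ge\frac{\kappa}{1+\kappa}\|x-x^*\|^2$, and we integrate as before.

If $\lambda<2\gamma/L^2$, define $\kappa>0$ by $(1+\kappa)^2=1+2\lambda\gamma-\lambda^2L^2$. Then $\rho\kappa/(1+\kappa)=\alpha$, and (8) holds because

$$
(\lambda L+\kappa)^2\le2\lambda^2L^2+2\kappa^2=4(\lambda\gamma-\kappa). \qquad ∎
$$

**Remark 4.1** The largest solution of (8) is

$$
\kappa^*=2\sqrt{1+\lambda L+\lambda\gamma}-2-\lambda L,
$$

which is positive exactly when $\lambda<4\gamma/L^2$. By the proof above, $\rho\kappa^*/(1+\kappa^*)\ge\alpha$ for all $\lambda<2\gamma/L^2$. For the data of [6, Problem 1], namely $\gamma=0.7192$, $L=2.905$ and $\lambda=1.9\gamma/L^2$, the guaranteed exponent rises from about $0.0058\rho$ to about $0.047\rho$.

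## 5 Illustrations

Both examples are variational inequalities with $f(x,y)=\langle Ax,y-x\rangle$, where $A$ is linear and $\langle Ax,x\rangle=\gamma\|x\|^2$. Here $\psi_\lambda(x)=P_C(x-\lambda Ax)$, where $P_C$ is the projection onto $C$. Conditions (1) and (2) hold with $L=\|A\|$, because

$$
f(x,y)+f(y,x)=-\gamma\|x-y\|^2,\qquad f(x,z)+f(z,y)-f(x,y)=\langle A(z-x),y-z\rangle .
$$

In both cases $x^*=0$. The first example shows that the proof of Theorem 3.1 does not conceal a contraction estimate.

**Example 5.1** Let $H=C=\mathbb R$ and $Ax=x$, so that $\gamma=L=1$ and $\psi_\lambda(x)=(1-\lambda)x$. For $2<\lambda<4$, Theorem 3.1 applies, although $\psi_\lambda$ moves every $x\ne x^*$ farther from $x^*$.

The second shows that the constant $4$ cannot be increased if (5) is required with $\mu=1$.

**Example 5.2** Let $H=\mathbb R^2$, $C=\{x:x_2\ge0\}$, $\lambda=1$ and, for $\varepsilon>0$,

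$$
A=\begin{pmatrix}\varepsilon^2&-2\varepsilon\\2\varepsilon&\varepsilon^2\end{pmatrix}.
$$

Then $\gamma=\varepsilon^2$ and $L^2=4\varepsilon^2+\varepsilon^4$, so $\lambda=(4+\varepsilon^2)\gamma/L^2$. The field $-\rho(x-P_C(x-Ax))$ is Lipschitz continuous on $\mathbb R^2$, and its integral curves satisfy $\dot x_2\ge-\rho x_2$. Hence the integral curve starting from $x^0=(1,\varepsilon)$ is defined for all $t\ge0$ and stays in $C$. We have

$$
\psi_1(x^0)=P_C(1+\varepsilon^2,\,-\varepsilon-\varepsilon^3)=(1+\varepsilon^2,\,0),\qquad\langle x^0-\psi_1(x^0),x^0\rangle=0 .
$$

The derivative of $\|x(t)\|^2$ therefore vanishes at $t=0$, and (5) with $\mu=1$ fails for every $\eta>0$. This example does not rule out (5) with some $\mu>1$.

## 6 Conclusions

Under strong pseudo-monotonicity and the Lipschitz-type condition, the stability theorem of Vuong and Strodiot follows from the optimality condition defining $\psi_\lambda$, the sign of one discriminant and the triangle inequality. The argument covers $0<\lambda<4\gamma/L^2$, and a small variation recovers the original rate for $0<\lambda<2\gamma/L^2$. We have not determined the full range of $\lambda$ for which exponential stability holds when $\mu>1$ is allowed.
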